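# Extragradient Methods for Solving Variational Inequalities with Orthogonal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the extragradient and subgradient extragradient methods, with a constant step size, for solvable monotone Lipschitz variational inequalities in a Hilbert space. The errors in the second step need not be summable. They are orthogonal, or random and uncorrelated, with root mean squares bounded by a nonincreasing sequence $\{\delta_k\}$. We prove that the iterates almost surely converge weakly to a solution if $\sum\delta_k^{4/3}<\infty$. For angle-bounded operators, which include gradients of convex functions, it suffices that $\sum\delta_k^2\log^2(k+2)<\infty$. In infinite dimensions both conditions are also necessary for convergence on the respective classes of problems, even if the errors are not random.

**Keywords:** Angle-bounded operator; extragradient method; orthogonal errors; Rademacher–Menshov theorem; variational inequality

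**Mathematics Subject Classification:** 47H05, 47H14, 42C15

## 1. Introduction

The extragradient method [11] and its subgradient variant [4] are basic tools for monotone variational inequalities. Reich and Zaslavski [12] proved that they remain weakly convergent under computational errors with summable norms. Summable perturbations inside the projections had been treated in [6]. These proofs add up the errors by the triangle inequality, as if they all pointed in the same direction. We ask what replaces summability when the errors add up according to the Pythagorean theorem.

We find two sharp answers: the condition $\sum\delta_k^{4/3}<\infty$ for monotone operators (Theorem 2.1), and the condition $\sum\delta_k^2\log^2(k+2)<\infty$ for angle-bounded ones (Theorem 5.1). Thus, for orthogonal errors of size $k^{-a}$, the requirement $a>1$ of [6, 12] becomes $a>3/4$ and $a>1/2$, respectively. For the zero operator on the real line, the sufficiency of the second condition is the Rademacher–Menshov theorem [10].

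The stochastic results known to us do not cover such errors. They assume summable conditional norms [5], or errors which are centered given the past [8, 13]. In the latter case summable variances suffice. However, an error which is orthogonal to all earlier errors need not be orthogonal to the current iterate. In stochastic approximation of a unique, suitably attracting zero, convergence of the series of errors is enough [9]. Our examples show that here even its unconditional convergence is not.

Let $H$ be a real Hilbert space. The nearest point projection $P_D(x)$ of $x$ onto a nonempty, closed and convex set $D$ is the point of $D$ characterized by
$$\langle x-P_D(x),z-P_D(x)\rangle\le0,\quad z\in D.\tag{1.1}$$
We use two further standard facts [2].

* *Opial's lemma.* Let $\emptyset\ne S\subset H$. If $\lim\|x_k-u\|$ exists for each $u\in S$ and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.
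* *Kirszbraun's theorem.* A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

Intervals of indices consist of integers. We write $\xi(I)=\sum_{k\in I}\xi_k$, and denote by $\mathbf u_k$ the unit coordinate vectors of $\ell^2$. The letter $K$ denotes constants which may change from line to line.

## 2. The first main result

Let $C\subset H$ be nonempty, closed and convex, and let $f:H\to H$ be monotone on $C$. Since the iterates may leave $C$, we assume, as in [4], that $f$ is $L$-Lipschitz on all of $H$. Suppose that
$$\mathrm{SOL}(C,f)=\{u\in C:\ \langle f(u),x-u\rangle\ge0\text{ for all }x\in C\}$$
is nonempty. By Minty's lemma (see [12, (2.4)]), a point $u\in C$ lies in this set if and only if
$$\langle f(x),x-u\rangle\ge0,\quad x\in C.\tag{2.1}$$

Fix $\tau\in(0,L^{-1})$. The following scheme, with errors $p_k,q_k,e_k\in H$ and tolerances $\Delta_k\ge0$, covers both methods.

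**Initialization.** Let $x_0\in H$ be arbitrary.

**Iterative step.** Given $x_k$, put
$$v_k=P_C(x_k-\tau f(x_k)+p_k),\tag{2.2}$$
$$T_k=\{z\in H:\ \langle x_k-\tau f(x_k)+p_k-v_k,z-v_k\rangle\le0\}.$$
Let $D_k$ be either $C$ or $T_k$, and choose $y_k$ and $x_{k+1}$ so that
$$\|y_k-v_k\|\le\Delta_k,\qquad \|x_{k+1}-P_{D_k}(x_k-\tau f(y_k)+q_k)-e_k\|\le\Delta_k.\tag{2.3}$$

Here $p_k$ and $q_k$ model errors in evaluating $f$, and $e_k$ is an error in the second projection. Both algorithms of [12] are obtained with $p_k=q_k=e_k=0$. As in that paper, $T_k$ is built from an exact projection.

Let $\delta=\{\delta_k\}_{k=0}^\infty\subset(0,\infty)$. We call a sequence $\{e_k\}$ of random vectors in $H$ *$\delta$-suborthogonal* if
$$\mathbb E\|e(I)\|^2\le\sum_{k\in I}\delta_k^2\quad\text{for each finite interval }I.$$
This holds if $\mathbb E\|e_k\|^2\le\delta_k^2$ and $\mathbb E\langle e_k,e_l\rangle=0$ for $k\ne l$. In particular, it holds for nonrandom, pairwise orthogonal vectors with $\|e_k\|\le\delta_k$.

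**Theorem 2.1.** *Let $\delta$ be nonincreasing.*

*(i) Assume that $\sum\delta_k^{4/3}<\infty$ and that $\{q_k\}$ and $\{e_k\}$ are $\delta$-suborthogonal. Then the following holds on an event of probability one which depends only on $\{q_k\}$ and $\{e_k\}$. Whenever (2.2) and (2.3) hold with $\sum\|p_k\|^2<\infty$ and $\sum\Delta_k<\infty$, the sequences $\{x_k\}$ and $\{y_k\}$ have a common weak limit in $\mathrm{SOL}(C,f)$.*

*(ii) Assume that $\sum\delta_k^{4/3}=\infty$, and let $L>0$ and $\tau\in(0,L^{-1})$. Then there exist a separable Hilbert space $H$, an operator $f:H\to H$ with $f(0)=0$ and*
$$\|f(x)-f(y)\|^2\le L\langle f(x)-f(y),x-y\rangle,\quad x,y\in H,\tag{2.4}$$
*and nonrandom, pairwise orthogonal vectors $e_k$ with $\|e_k\|=\delta_k$, such that the iterates with $C=H$, $x_0=0$, $p_k=q_k=0$ and $\Delta_k=0$ satisfy $\|x_k\|\to\infty$.*

The cocoercivity condition (2.4) implies that $f$ is monotone and $L$-Lipschitz.

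Orthogonality cannot relax the summability of $y_k-v_k$. Indeed, let $H=\mathbb R\oplus\ell^2$, $D_k=C=\mathbb R\times\{0\}$, $f(s,z)=(L\|z\|,0)$ and $y_k=v_k+(0,\Delta_k\mathbf u_k)$. If $x_0\in C$ and there are no other errors, then $x_{k+1}=x_k-(\tau L\Delta_k,0)$.

## 3. Auxiliary results

Assume (2.2) and (2.3), and set
$$c=(1-\tau L)/4,\qquad \xi_k=q_k+e_k,\qquad \rho_k=(\|x_k-v_k\|^2+\|x_{k+1}-v_k\|^2)^{1/2},$$
$$\varepsilon_k=c^{-1}(\|p_k\|+\|q_k\|+\|e_k\|+2\Delta_k)^2.$$
Under the hypotheses of either convergence theorem, $\{\xi_k\}$ is $2\delta$-suborthogonal and $\sum(\|q_k\|^2+\|e_k\|^2)<\infty$ almost surely. Hence we may assume that $\sum\varepsilon_k<\infty$.

**Lemma 3.1.** *There are vectors $b_k$ with $\|b_k\|\le2\Delta_k$ such that, for every $u\in C$,*
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-c\rho_k^2-2\tau\langle f(v_k),v_k-u\rangle+2\langle\xi_k+b_k,v_k-u\rangle+\varepsilon_k.\tag{3.1}$$

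*Proof.* We omit the index $k$. Put
$$g=\tau f(y)-q,\quad w=P_D(x-g),\quad d=x_{k+1}-w,\quad t=(c\varepsilon)^{1/2}.$$
By (1.1), $C\subset D\subset T$. Since $u\in D$ and $w\in T$,
$$\langle x-w,u-w\rangle\le\langle g,u-w\rangle,\qquad\langle x-v,w-v\rangle\le\langle\tau f(x)-p,w-v\rangle.$$
Therefore
$$\|w-u\|^2\le\|x-u\|^2-\|x-v\|^2-\|w-v\|^2+2\langle\tau f(x)-p-g,w-v\rangle-2\langle g,v-u\rangle.$$
Moreover,
$$\|x_{k+1}-u\|^2=\|w-u\|^2+2\langle d,w-v\rangle+2\langle d,v-u\rangle+\|d\|^2.$$
Set $b=d-e+\tau(f(v)-f(y))$. Then $\|b\|\le2\Delta$ and $d-g=\xi+b-\tau f(v)$. Also,
$$\|d\|\le t,\qquad\|\tau f(x)-p-g+d\|\le\tau L\|x-v\|+t.$$
It follows that (3.1) holds with $-c\rho^2+\varepsilon$ replaced by
$$-4c\|x-v\|^2-4c\|w-v\|^2+2t\|w-v\|+t^2.$$
Since $2t\|w-v\|\le2c\|w-v\|^2+t^2/(2c)$ and $\|x_{k+1}-v\|^2\le2\|w-v\|^2+2t^2$, this expression is at most
$$-c\rho^2+\Big(1+2c+\frac1{2c}\Big)t^2\le-c\rho^2+\varepsilon.\qquad\square$$

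**Lemma 3.2.** *Suppose that $\rho_k$, $p_k$ and $\Delta_k$ tend to zero and that $\lim\|x_k-u\|$ exists for each $u\in\mathrm{SOL}(C,f)$. Then $\{x_k\}$ and $\{y_k\}$ have a common weak limit in $\mathrm{SOL}(C,f)$.*

*Proof.* The sequences $\{x_k\}$, $\{v_k\}$ and $\{y_k\}$ are bounded and their differences tend to zero. For $z\in C$, monotonicity and (1.1) give
$$\tau\langle f(z),z-v_k\rangle\ge\langle x_k-v_k+p_k+\tau(f(v_k)-f(x_k)),z-v_k\rangle\to0.$$
Thus each weak cluster point lies in $C$ and satisfies (2.1). Opial's lemma completes the proof. $\square$

## 4. Proof of Theorem 2.1

*Proof of (i).* We split the errors into a summable part and a telescoping part, a familiar device in stochastic approximation [3]. Put $n_0=0$ and
$$\omega_j=\delta_{n_j}^{-2/3},\quad n_{j+1}=n_j+\lceil\omega_j\rceil,\quad I_j=[n_j,n_{j+1}),\quad s_j=\sum_{k\in I_j}\delta_k^{4/3}.$$
As $\delta$ is nonincreasing, $s_j\ge\omega_j\omega_{j+1}^{-2}$. Hence $2/\omega_{j+1}\le s_j+1/\omega_j$, and summation shows that $\sum1/\omega_j<\infty$. We also have $\sum_{k\in I_j}\delta_k^2\le s_j/\omega_j$.

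For $k\in I_j$, set $r_k=\xi([n_j,k))$. Then
$$\mathbb E\|\xi(I_j)\|\le2(s_j/\omega_j)^{1/2},\qquad\mathbb E\sum_{k\in I_j}\|r_k\|^2\le4s_j.$$
Both bounds are summable in $j$. The vector $b_k'=\xi_k-r_{k+1}+r_k$ equals $\xi(I_j)$ when $k=n_{j+1}-1$ and vanishes otherwise. So, almost surely,
$$\sum\|r_k\|^2<\infty,\qquad\sum\|b_k'\|<\infty.$$

Let $u\in\mathrm{SOL}(C,f)$, $A_k=\|x_k-r_k-u\|^2$ and $\beta_k=\|b_k+b_k'\|$. By (3.1) and (2.1),
$$A_{k+1}-A_k\le-c\rho_k^2+2\langle r_{k+1},v_k-x_{k+1}\rangle+2\langle r_k,x_k-v_k\rangle+2\beta_k\|v_k-u\|+\|r_{k+1}\|^2+\varepsilon_k.$$
Since $\|v_k-u\|\le A_k^{1/2}+\|r_k\|+\rho_k$, we obtain
$$A_{k+1}\le(1+\beta_k)A_k-\tfrac c2\rho_k^2+\varepsilon_k+\beta_k+K(\beta_k^2+\|r_k\|^2+\|r_{k+1}\|^2).$$
Consequently, $\{A_k\}$ converges and $\sum\rho_k^2<\infty$. As $r_k\to0$, Lemma 3.2 applies. $\square$

*Proof of (ii).* The operator will turn the iterates slowly towards the directions of future errors. Prescribing a nonexpansive map along a turning path and extending it is an idea of Genel and Lindenstrauss [7].

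*Step 1: the operator.* Put
$$S_k=1+\sum_{i\le k}\delta_i^{4/3},\qquad h_k=\delta_k^{2/3}/S_k.$$
The sequence $\{h_k\}\subset(0,1]$ is nonincreasing. With $S_{-1}=1$, we have $h_k^2\le S_{k-1}^{-1}-S_k^{-1}$ and $\sum_{k\le n}\delta_kh_k^{1/2}\ge(S_n-1)S_n^{-1/2}$. Thus
$$\sum h_k^2<\infty,\qquad\sum\delta_kh_k^{1/2}=\infty.\tag{4.1}$$
Let $t_k=\sum_{i<k}h_i$ and
$$\phi(t)=\sqrt{3/2}\,\max\{1-|t|,0\},\qquad\phi_k=\phi(\cdot-t_k)\in L^2(\mathbb R).$$
Then $\|\phi_k\|=1$ and $\|\phi_k-\phi_l\|\le\sqrt3\,|t_k-t_l|$. The product $\langle\phi_k,\phi_l\rangle$ is a nonincreasing function of $|t_k-t_l|$, because $\phi$ is a positive mixture of indicators of intervals centered at zero.

Fix an integer $m\ge2/(\tau L)$. Since $|t_{k+m}-t_{l+m}|\le|t_k-t_l|$,
$$\|r\phi_{k+m}-r'\phi_{l+m}\|\le\|r\phi_k-r'\phi_l\|,\quad r,r'\ge0.$$
By Kirszbraun's theorem, there is a nonexpansive map $R$ of $L^2(\mathbb R)$ with $R(r\phi_k)=r\phi_{k+m}$ for all $k$ and all $r\ge0$. Put
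$$F=(\mathrm{Id}-R)/m,\qquad H=L^2(\mathbb R)\oplus\ell^2,\qquad f(X,X')=(\tau^{-1}F(X),0).$$
Then $f(0)=0$. Nonexpansivity of $R$ gives
$$\langle F(X)-F(Y),X-Y\rangle\ge\tfrac m2\|F(X)-F(Y)\|^2,$$
which implies (2.4).

*Step 2: the errors.* Let $\bar\phi_k=m^{-1}\sum_{i=0}^{m-1}\phi_{k+i}$ and $\mu_k=(h_k/(m+3))^{1/2}$. If $\bar\phi_{k+1}(t)\ne0$, then $[t_k,t_{k+1})\subset[t-m-1,t+2]$. So, for each $t$, the sum of $\mu_k^2$ over all such $k$ is at most one. Applying the Cauchy–Schwarz inequality pointwise and integrating, we get
$$\Big\|\sum\lambda_k\mu_k\bar\phi_{k+1}\Big\|^2\le\sum\lambda_k^2\tag{4.2}$$
for all finitely supported real sequences $\{\lambda_k\}$.

Choose positive numbers $N_k\uparrow\infty$ with $\sum N_k^2h_k^2<\infty$. Define $r_0=0$ and $r_{k+1}=\min\{r_k+\delta_k\mu_k,N_{k+1}\}$. By (4.1),
$$0\le r_{k+1}-r_k\le\delta_k\mu_k,\qquad r_k\to\infty,\qquad\sum r_k^2h_k^2<\infty.$$
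By (4.2), the formula $U\mathbf u_k=\delta_k^{-1}(r_{k+1}-r_k)\bar\phi_{k+1}$ defines a linear operator $U:\ell^2\to L^2(\mathbb R)$ with $\|U\|\le1$. The standard isometric dilation of $U$ yields pairwise orthogonal vectors
$$e_k=\delta_k\big(U\mathbf u_k,(\mathrm{Id}-U^*U)^{1/2}\mathbf u_k\big),\qquad\|e_k\|=\delta_k.$$

*Step 3: divergence.* Here $T_k=C=H$. The first components of the iterates satisfy
$$Y_k=X_k-F(X_k),\qquad X_{k+1}=X_k-F(Y_k)+(r_{k+1}-r_k)\bar\phi_{k+1}.$$
Put $z_k=r_k\bar\phi_k$ and $\pi_k=r_k\phi_k$. Since $F(\pi_k)=r_k(\bar\phi_k-\bar\phi_{k+1})$,
$$z_{k+1}=z_k-F(\pi_k)+(r_{k+1}-r_k)\bar\phi_{k+1}.$$
Furthermore,
$$\kappa_k:=\|F(\pi_k)\|+2\|z_k-\pi_k\|\le Kr_kh_k.$$
Set $G=F(Y_k)-F(\pi_k)$ and $A=F(X_k)-z_k+\pi_k$. Then
$$X_k-z_k=Y_k-\pi_k+A,\qquad\langle G,Y_k-\pi_k\rangle\ge0.$$
As $\|F(Y_k)-F(X_k)\|\le\tau L\|F(X_k)\|$, we also have $\|G-A\|\le\tau L\|A\|+\kappa_k$. Hence
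$$\|X_{k+1}-z_{k+1}\|^2-\|X_k-z_k\|^2\le\|G-A\|^2-\|A\|^2\le\frac{\kappa_k^2}{1-\tau^2L^2}.$$
Since $\sum\kappa_k^2<\infty$, the sequence $\{X_k-z_k\}$ is bounded. But $\|z_k\|\ge r_k-\kappa_k\to\infty$, and so $\|x_k\|\to\infty$. $\square$

## 5. The second main result

We keep the assumptions and the algorithm of Section 2. The operator $f$ is called *angle-bounded* on $C$ (see [1]) if there is $\theta\ge0$ such that
$$\langle f(x)-f(z),z-y\rangle\le\theta\langle f(x)-f(y),x-y\rangle,\quad x,y,z\in C.\tag{5.1}$$
Gradients of convex functions satisfy (5.1) with $\theta=1$, by cyclic monotonicity. Strongly monotone Lipschitz operators are angle-bounded, and so are sums of angle-bounded monotone operators. In particular, $f$ need not have a potential.

**Theorem 5.1.** *(i) Assume that $f$ is angle-bounded on $C$, that*
$$\sum\delta_k^2\log^2(k+2)<\infty,\tag{5.2}$$
*and that $\{q_k\}$ and $\{e_k\}$ are $\delta$-suborthogonal. Then the conclusion of Theorem 2.1(i) holds.*

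*(ii) Assume that $\delta$ is nonincreasing and that (5.2) fails. Then there exist a closed convex set $C$ in a separable Hilbert space, with $0\in C$, and nonrandom, pairwise orthogonal vectors $e_k$ with $\|e_k\|\le\delta_k$, such that the iterates with $f=0$, $x_0=0$, $p_k=q_k=0$ and $\Delta_k=0$ satisfy $\|x_k\|\to\infty$.*

By Theorem 2.1(ii), cocoercivity cannot replace (5.1) in part (i).

For random errors, the sharpness of (5.2) already follows from Tandori's theorem on orthogonal series [14]. Part (ii) is a different phenomenon. For $\delta_k=(k+2)^{-1/2}/\log(k+2)$, for example, the series $\sum e_k$ converges unconditionally, and the projection alone causes the divergence.

Both of our examples are infinite-dimensional. We do not know whether the exponent $4/3$ can be improved for random errors in finite dimensions.

## 6. Auxiliary results

For a finitely supported sequence $z:\mathbb Z\to H$, put
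$$\gamma(t)=\sum_k\|z_{k+t}-z_k\|^2\quad(t\in\mathbb Z),\qquad[z]=\sup_{t\ge1}(\gamma(t)/t)^{1/2}.$$
For an interval $I$, at most $2t$ pairs $(k,k+t)$ have exactly one member in $I$. Therefore
$$[z1_I]^2\le[z]^2+2\max_k\|z_k\|^2.\tag{6.1}$$

Let $W$ be an interval of $2^J$ nonnegative integers. For $0\le i\le J$, let $\mathcal P_i$ be its partition into intervals of length $2^i$, and set
$$\sigma_i=\Big(\sum_{I\in\mathcal P_i}\|\xi(I)\|^2\Big)^{1/2},\qquad\eta=\eta(W)=\sum_{i=0}^J\sigma_i.$$
These quantities come from the classical proof of the Rademacher–Menshov theorem. The next lemma is a discrete form of the duality between Besov spaces.

**Lemma 6.1.** *If $z$ vanishes outside $W$, then $|\sum_k\langle\xi_k,z_k\rangle|\le\eta[z]$. In particular, $\|\xi(I)\|\le2\eta$ for each interval $I\subset W$.*

*Proof.* Let $z^i$ be obtained by averaging $z$ over each member of $\mathcal P_i$, so that $z^0=z$. The squared norm of the constant value of $z^J$ is at most
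$$2^{-J}\sum\|z_k\|^2\le2^{-J}\gamma(2^J)\le[z]^2.$$
For $i<J$, the value of $z^i-z^{i+1}$ on $I\in\mathcal P_i$ is half the difference between the averages over $I$ and over its sibling. The squared norms of these values add up to at most $2^{-i}\gamma(2^i)\le[z]^2$.

Now write $z=z^J+\sum_{i<J}(z^i-z^{i+1})$ and apply the Cauchy–Schwarz inequality to each term. For the last assertion, take $z$ equal to a fixed unit vector on $I$ and to zero elsewhere; then $[z]^2\le2$. $\square$

The main point is that angle-boundedness controls this seminorm along the trajectory. To show this we sum an inequality for $f$ over time shifts, a device familiar from the theory of Zames–Falb multipliers [15].

**Lemma 6.2.** *Assume (5.1), let $u\in\mathrm{SOL}(C,f)$, and put $g_k=\tau\langle f(v_k),v_k-u\rangle\ge0$. Let $I=[m,n)\subset W$ be nonempty, and define $\lambda=\lambda(I)\ge0$ by*
$$\lambda^2=\sum_{k\in I}(\rho_k^2+g_k+\varepsilon_k)+|I|g_m+\Big(\sum_{k\in I}\|b_k\|\Big)^2.$$
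*Then, for each interval $I'\subset I$,*
$$\Big|\sum_{k\in I'}\langle\xi_k,v_k-v_m\rangle\Big|\le K\eta(\eta+\lambda),$$
*where $K$ depends only on $\theta$.*

*Proof.* Let $z_k=v_k-v_m$ for $k\in I$ and $z_k=0$ otherwise. Set
$$Z=\max_k\|z_k\|,\qquad Y=[z]+Z,\qquad B=\lambda^2+(\lambda+\eta)Y.$$
By Lemma 6.1 and (6.1), for each $t\in\mathbb Z$ and each interval $I'\subset I$,
$$\Big|\sum_{k\in I'}\langle\xi_k,z_{k-t}\rangle\Big|\le2\eta Y.\tag{6.2}$$
It suffices to prove that $Y^2\le KB$. Indeed, this gives $Y\le K(\lambda+\eta)$, and then (6.2) with $t=0$ is the assertion.

Write $a(x,y)=\tau\langle f(x),x-y\rangle$. Inequality (5.1) reads
$$a(x,y)-a(x,z)-a(z,y)\le\theta\,(a(x,y)+a(y,x)).$$
Since $a(x,y)+a(y,x)\ge0$, it follows that
$$0\le a(x,z)+a(z,y)+\theta a(x,y)+(1+\theta)a(y,x),\quad x,y,z\in C.\tag{6.3}$$
Note that $a(u,y)\le0$ for all $y\in C$.

*Step 1: a bound for $Z$.* Applying (6.3) with $x=v_k$, $z=v_m$ and $y=u$, we get
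$$-a(v_k,v_m)\le\theta g_k+g_m.\tag{6.4}$$
Let $l\in I$. Sum (3.1), with $v_m$ in place of $u$, over $k\in[m,l)$. By (6.2) and (6.4), $\|x_l-v_m\|^2\le KB$. Since $\|z_l\|\le\|x_l-v_m\|+\rho_l$ and $\|v_{k+1}-v_k\|\le\rho_k+\rho_{k+1}$,
$$Z^2\le KB,\qquad\gamma(1)\le4\lambda^2+Z^2\le KB.\tag{6.5}$$

*Step 2: shifted sums.* Let $\bar v_k=v_k$ for $k\in I$ and $\bar v_k=u$ otherwise, and put
$$Q(t)=\sum_{k\in I}a(v_k,\bar v_{k-t}),\quad t\in\mathbb Z.$$
Apply (6.3) with $x=\bar v_k$, $z=\bar v_{k-t}$ and $y=\bar v_{k-2t}$. Drop the nonpositive terms whose first argument has its index outside $I$, and sum over $k\in\mathbb Z$. This gives
$$0\le2Q(t)+\theta Q(2t)+(1+\theta)Q(-2t).\tag{6.6}$$

We claim that, with $d(t)=\gamma(t+1)-\gamma(t)$,
$$2Q(t)\le-d(t)+KB,\quad t\in\mathbb Z.\tag{6.7}$$
The point $v_m+z_{k-t}\in C$ equals $v_{k-t}$ if $k-t\in I$, and equals $v_m$ otherwise. In the latter case, (6.4) gives
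$$a(v_k,\bar v_{k-t})=g_k\le a(v_k,v_m)+(1+\theta)g_k+g_m.$$
Hence
$$Q(t)\le\sum_{k\in I}a(v_k,v_m+z_{k-t})+K\lambda^2.$$
For every $v\in H$,
$$\|x_k-v\|^2-\|x_{k+1}-v\|^2\le2\langle x_k-x_{k+1},v_k-v\rangle+\rho_k^2.$$
Using this and (3.1) at the points $v=v_m+z_{k-t}$, together with (6.2), we find that
$$Q(t)\le\sum_{k\in I}\langle x_k-x_{k+1},z_k-z_{k-t}\rangle+KB.\tag{6.8}$$

Let $w_k=x_k-v_k$ for $k\in I$ and $w_k=0$ otherwise. The sequences
$$(x_k-x_{k+1})1_I(k)\quad\text{and}\quad(z_k-z_{k+1})+(w_k-w_{k+1})$$
agree except at $k=m-1$ and $k=n-1$, where they differ by at most $\lambda+Z$ in norm. By (6.5), replacing the first by the second in (6.8), and summing over $\mathbb Z$, costs at most $KB$. Summation by parts yields
$$\sum_k\langle w_k-w_{k+1},z_k-z_{k-t}\rangle\le2\lambda\gamma(1)^{1/2}\le KB.$$
Finally,
$$2\sum_k\langle z_k-z_{k+1},z_k-z_{k-t}\rangle=\gamma(1)-d(t).$$
This proves (6.7).

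*Step 3: a bound for $[z]$.* As $\gamma$ is even, $d(-2t)=-d(2t-1)$. Also,
$$|d(t)-d(t-1)|=2\Big|\sum_k\langle z_{k+1}-z_k,z_{k+t+1}-z_{k+t}\rangle\Big|\le2\gamma(1)\le KB.$$
Substituting (6.7) into (6.6), we obtain, for $t\ge1$,
$$2d(t)\le d(2t-1)+\theta\,(d(2t-1)-d(2t))+KB\le d(2t-1)+KB.$$
Since $d(t)=0$ for all large $t$, the supremum of $d(t)$ over $t\ge1$ is finite. By the last inequality, it is at most $KB$. As $d(0)=\gamma(1)\le KB$, we conclude that $\gamma(t)\le KBt$ for all $t\ge1$. Together with (6.5), this gives $Y^2\le KB$. $\square$

## 7. Proof of Theorem 5.1

*Proof of (i).* For $j\ge0$, let
$$E_j=[2^j,2^{j+1}),\qquad W_j=[2^j,5\cdot2^j),\qquad\eta_j=\eta(W_j).$$
By suborthogonality,
$$\mathbb E\eta_j^2\le4(j+3)^2\sum_{k\in W_j}\delta_k^2,\qquad\mathbb E\|\xi(E_j)\|\le2\Big(\sum_{k\in E_j}\delta_k^2\Big)^{1/2}.$$
Each $k$ lies in at most three of the $W_j$. Hence (5.2) and the Cauchy–Schwarz inequality show that, almost surely,
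$$\sum\eta_j^2<\infty,\qquad\sum\|\xi(E_j)\|<\infty.\tag{7.1}$$

Fix such an outcome and a point $u\in\mathrm{SOL}(C,f)$. The constants below may depend on $u$ and on the trajectory, but not on $n$ or $j$. Put
$$A_n=\|x_n-u\|^2+\sum_{k<n}(c\rho_k^2+2g_k),\qquad M_n=1+\max_{k\le n}A_k.$$
Then $\|v_k-u\|\le KM_n^{1/2}$ for $k<n$. By (3.1),
$$A_{k+1}\le A_k+2\langle\xi_k+b_k,v_k-u\rangle+\varepsilon_k.\tag{7.2}$$

Let $m_j$ minimize $g_k$ over $k\in E_j$. Given $n>2$, consider those $j$ for which $2^{j+1}<n$, and set
$$n_j=\min\{n,2^{j+2}\},\qquad I_j=[m_j,n_j),\qquad I_j'=[2^{j+1},n_j).$$
We have $|I_j|g_{m_j}\le3\sum_{k\in E_j}g_k$, and each index lies in at most two of the $I_j$. Therefore
$$\sum_j\lambda(I_j)^2\le KM_n.\tag{7.3}$$
Writing $v_k-u=(v_k-v_{m_j})+(v_{m_j}-u)$ and using Lemma 6.2, we get
$$\Big|\sum_{k\in I_j'}\langle\xi_k,v_k-u\rangle\Big|\le K\eta_j(\eta_j+\lambda(I_j))+KM_n^{1/2}\|\xi(I_j')\|.\tag{7.4}$$

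The intervals $I_j'$ partition $[2,n)$. Each of them except possibly the last equals $E_{j+1}$, and for the last one $\|\xi(I_j')\|\le2\eta_j$. By (7.1), (7.3) and (7.4),
$$\Big|\sum_{k<n}\langle\xi_k,v_k-u\rangle\Big|\le KM_n^{1/2}.$$
Summing (7.2), we obtain $M_n\le KM_n^{1/2}$. Thus $\{M_n\}$ is bounded and $\sum(\rho_k^2+g_k)<\infty$.

Now (7.1), (7.3) and (7.4) show that the sums of $\langle\xi_k,v_k-u\rangle$ over the blocks $E_j$ are absolutely summable, and that its sums over initial segments of $E_j$ tend to zero uniformly as $j\to\infty$. So the series $\sum\langle\xi_k,v_k-u\rangle$ converges. By (7.2), the bounded sequence
$$A_n-\sum_{k<n}\big(2\langle\xi_k+b_k,v_k-u\rangle+\varepsilon_k\big)$$
is nonincreasing. Hence $\{A_n\}$ converges, and so does $\{\|x_n-u\|\}$. It remains to apply Lemma 3.2. $\square$

*Proof of (ii).* For $f=0$, either choice of $D_k$ gives $y_k=P_C(x_k)$ and $y_{k+1}=P_C(y_k+e_k)$.

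For $i\in\mathbb Z$, let $\psi(i)=\log^2(|i|+3)$ and $\psi'(i)=\psi(i+1)-\psi(i)$. Then
$$0<\psi'(i)\le\frac{2\log(i+3)}{i+3},\quad i\ge0,$$
and $\psi(\cdot+s)-\psi\in\ell^2(\mathbb Z)$ for each integer $s$.

*Step 1: an inequality.* We show that there is $\alpha>0$ such that
$$G(s):=\sum_{i\in\mathbb Z}\psi'(i)(\psi(i+s)-\psi(i))\le\alpha^{-1}(\psi(s)-\psi(0)),\quad s\in\mathbb Z.\tag{7.5}$$
We have $G(0)=0$, and $\psi(s)-\psi(0)\ge\psi(s)/3$ for $s\ne0$. So it suffices to prove that $G(s)\le K\psi(s)$. Pairing the indices $i$ and $-1-i$, we get
$$G(s)=\sum_{i\ge0}\psi'(i)^2+\sum_{i\ge0}\psi'(i)\big(\psi(i+s)-\psi(i+1-s)\big).$$
The first sum is a finite constant. The second is nonpositive for $s\le0$. For $s\ge1$ it is at most
$$4\sum_{i\ge0}\frac{\Lambda_i\log^2(i+s+3)}{i+3},\qquad\Lambda_i=\log\frac{i+s+3}{|i+1-s|+3}.$$
For $i<2s$ we have $\log^2(i+s+3)\le4\psi(s)$. Consider three ranges.

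* If $i<s/2$, then $\Lambda_i\le4(i+3)/s$. Hence $\sum\Lambda_i/(i+3)\le4$ over this range.
* If $s/2\le i<2s$, then $1/(i+3)\le2/s$, and $|i+1-s|$ takes each value in $\{0,\dots,s\}$ at most twice. Over this range,
$$\sum\frac{\Lambda_i}{i+3}\le\frac4s\sum_{l=0}^s\log\frac{3(s+1)}{l+1}\le K.$$
* If $i\ge2s$, then $\Lambda_i\le4s/i$. This range contributes at most $Ks\sum_{i\ge2s}i^{-2}\log^2(3i)\le K\psi(s)$.

This proves (7.5).

*Step 2: one block.* For $k\ge0$, define $z_k\in\ell^2(\mathbb Z)$ by
$$z_k(i)=\alpha(\psi(i)-\psi(i-k)),$$
and let $D$ be the closed convex hull of these points. Note that $z_0=0$. For $k\ge1$ and $l\ge0$, (7.5) gives
$$\langle z_k-z_{k-1},z_k-z_l\rangle=\alpha^2G(k-l)\le\alpha(\psi(k-l)-\psi(0))=\langle\mathbf u_k,z_k-z_l\rangle.$$
By (1.1), this means that
$$z_k=P_D(z_{k-1}+\mathbf u_k),\quad k\ge1.\tag{7.6}$$
On the other hand, the mean value theorem yields
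$$\|z_n\|^2\ge\alpha^2\sum_{i=0}^{n-1}(\psi(i+n)-\psi(i))^2\ge\tfrac4{25}\alpha^2n\log^2(2n+3).\tag{7.7}$$

*Step 3: joining the blocks.* Let $H=\bigoplus_{j\ge0}\ell^2(\mathbb Z)$, put $\beta_j=\delta_{2^{j+1}}$, and set
$$C=\{x\in H:\ x^{(j)}\in\beta_jD\text{ for all }j\}.$$
The projection $P_C$ acts componentwise. Put $e_0=0$. For $k=2^j+i-1$ with $1\le i\le2^j$, let $e_k$ be the vector $\beta_j\mathbf u_i$ in the $j$th summand. These vectors are pairwise orthogonal and $\|e_k\|\le\delta_k$.

By (7.6), the $j$th component of $y_k$ equals $\beta_jz_{2^j}$ for all $k\ge2^{j+1}$. Since $\delta$ is nonincreasing and (5.2) fails,
$$\sum_j2^j(j+1)^2\beta_j^2=\infty.$$
In view of (7.7), $\|y_k\|\to\infty$. Finally, $\|x_k\|\ge\|y_k\|$ because $0\in C$. $\square$
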